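# A direct proof of the convergence of cost functionals in periodically perforated domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kesavan and Rajesh on the limit of quadratic cost functionals for a Neumann problem in a perforated domain. The material is periodic, connected and Lipschitz, the coefficients are continuous in the slow variable, the domain is any bounded open set, and the data converge weakly in $L^2$. One coercivity inequality replaces two-scale compactness, identification of the limit and convergence of the energies. No regularity of the corrector is needed. The argument extends to several separated scales, for smooth holes, fixed data and coefficients continuous in the fast variables. There we assume that the states are bounded in $L^2$ and, unless the domain is Lipschitz, that their weak limits satisfy the boundary condition.

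**Keywords.** Homogenization; optimal control; perforated domains; reiterated homogenization.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded open set, and let $\Omega_\varepsilon$ be what remains after holes have been removed with period $\varepsilon$. Consider a control $\theta$ whose state $u_\varepsilon$ satisfies
$$-\operatorname{div}(A_\varepsilon\nabla u_\varepsilon)=f+\theta\quad\text{in }\Omega_\varepsilon,$$
with a Neumann condition on the interior holes and a Dirichlet condition on the rest of the boundary. Its cost is
$$J_\varepsilon(\theta)=\frac12\int_{\Omega_\varepsilon}B_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx+\frac\kappa2\int_{\Omega_\varepsilon}\theta^2dx,\qquad \kappa>0. \tag{1.1}$$
A priori the optimal controls are only bounded in $L^2$. One therefore needs the limit of the first integral in (1.1) when the right-hand side of the state equation converges weakly.

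Kesavan and Vanninathan [14] and Kesavan and Saint Jean Paulin [12, 13] treated such problems by homogenizing an adjoint equation. For periodic coefficients, Kesavan and Rajesh [11, Theorem 3.3] found the limit without the adjoint. Their proof uses two-scale compactness and the identification of two-scale limits in perforated domains [2, 16], a compactness lemma from [4], and a corrector theorem for which the corrector is taken to be $C^1$ in the fast variable. Periodic unfolding [6], applied to control problems in [5], avoids this regularity. It still proceeds through compactness, identification of the limit, convergence of the energies and strong convergence. The limit can also be expressed through the correctors of $H$-convergence (see [15, §3] for the case without holes).

In this paper these steps are replaced by one estimate. We solve the limit problem first, and approximate its gradient and its flux *separately* by smooth fields. The approximate flux stays divergence free in the fast variable, but it need not vanish in the holes or be related to the approximate gradient. Coercivity then bounds the distance from $\nabla u_\varepsilon$ to the approximate gradient (Theorem 3.1), and the limit of the cost follows (Theorem 3.2). The assumptions are that the material is connected and Lipschitz, and that the coefficients are continuous in the slow variable. No subsequence is extracted and no homogenization theorem is quoted. We use only the Lax–Milgram lemma, the weak convergence of periodic functions to their means, and the Rellich, trace and extension theorems on fixed domains.

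The ingredients have a history. The estimate is of the type of Céa's lemma. Its closest relatives are the method of the first approximation [10], the error majorants with a free flux of Repin, Samrowski and Sauter [17], and the error identity with a defect in [9]. Solenoidal test fields are basic in [2, 16, 18], and the extension in §2 follows [1, 7]. Our contribution is to combine these ideas so that cell solutions, flux potentials and the theory of two-scale limits all drop out of the proof.

Sections 2 and 3 contain the whole proof of the main theorem. Sections 4 and 5 treat its multi-scale version [11, Theorem 5.3], under the assumptions listed in the abstract. For earlier work on several scales see [3, 8].

## 2. Oscillating functions and extension

Let $Y=[0,1]^N$. The subscript $\#$ indicates $Y$-periodicity. We write $\|\cdot\|_O$ for the norm of $L^2(O)$, and $\|\cdot\|_{-1}$ for the norm of $H^{-1}(\Omega)$ dual to $\|\nabla\cdot\|_\Omega$. The open $r$-neighbourhood of $O$ is $\mathcal N_r(O)$. For a function $F(x,y)$, put
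$$[F]_\varepsilon(x)=F(x,x/\varepsilon),\qquad \overline F(x)=\int_YF(x,y)\,dy .$$
An element of the algebra $C(\overline\Omega,L^\infty_\#(Y))$ is a uniform limit of finite sums of products $\psi(x)g(y)$, with $\psi$ continuous and $g\in L^\infty_\#(Y)$. For such an element, $[F]_\varepsilon$ is understood as the corresponding uniform limit.

**Lemma 2.1.** *If $F\in C(\overline\Omega,L^\infty_\#(Y))$, then $[F]_\varepsilon\rightharpoonup\overline F$ weakly\* in $L^\infty(\Omega)$. In particular, $\|[F]_\varepsilon\|_\Omega\to\|F\|_{\Omega\times Y}$.*

*Proof.* For a product $\psi(x)g(y)$, the first assertion is the weak convergence of a periodic function to its mean. It passes to uniform limits. Apply it to $F^2$ for the second assertion. □

Let $T\subset Y$ be open, possibly empty. The *material* is $E=\mathbb R^N\setminus\bigcup_{k\in\mathbb Z^N}(k+\overline T)$. We assume that
$$E\text{ is non-empty and connected, with Lipschitz boundary.}\tag{2.1}$$
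When $\overline T$ lies in the open cell, (2.1) follows from the assumptions listed in [11]. When the holes reach the faces of the cell, it is the setting of the results of [2, 4] on which [11] relies.

Let $\chi$ be the characteristic function of $E$, and put $Y^*=Y\cap E$, $\lambda=|Y^*|$ and $\Omega_\varepsilon=\Omega\cap\varepsilon E$. As in [11], $\partial_{\rm int}\Omega_\varepsilon$ is the union of the boundaries of the holes $\varepsilon(k+T)$ whose closures lie in $\Omega$, and $\partial_{\rm ext}\Omega_\varepsilon=\partial\Omega_\varepsilon\setminus\partial_{\rm int}\Omega_\varepsilon$. The Dirichlet condition is imposed through the space
$$V_\varepsilon=\text{closure in }H^1(\Omega_\varepsilon)\text{ of }\{v|_{\Omega_\varepsilon}:v\in C_c^\infty(\Omega),\ v=0\text{ on }\partial_{\rm ext}\Omega_\varepsilon\}.$$
Note that $\partial_{\rm ext}\Omega_\varepsilon$ lies within distance $\sqrt N\varepsilon$ of $\Omega^c$.

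Let $Q=(-1,2)^N$. Cover $\overline E\cap\overline Q$ by finitely many open sets $U_i$, each a ball in $E$ or a cylinder in which $E$ lies below a Lipschitz graph. Join the pieces $E\cap U_i$ by finite chains of balls in $E$. Their union is a bounded connected open set $D$ with $E\cap\overline Q\subset D\subset E$. Since $D$ is a finite union of Lipschitz domains, Rellich's theorem holds on $D$. Hence so does Poincaré's inequality
$$\|v-m(v)\|_{H^1(D)}\le C\|\nabla v\|_D,\tag{2.2}$$
where $m(v)$ is the mean of $v$ on $D$.

**Lemma 2.2.** *There are constants $C,r$ and a linear map $R:H^1_{\rm loc}(\overline E)\to H^1_{\rm loc}(\mathbb R^N)$, commuting with integer translations, such that $Rv=v$ in $E$, $Rv=0$ outside $\mathcal N_r(\operatorname{supp}v)$, and*
$$\|\nabla Rv\|_O\le C\|\nabla v\|_{E\cap\mathcal N_r(O)}\quad\text{for every open set }O.$$

*Proof.* Extending from each $E\cap U_i$ and using a partition of unity gives a bounded linear map $\mathcal E:H^1(D)\to H^1(Q)$ with $\mathcal Ev=v$ in $E\cap Q$. Let $Q_k,D_k,\mathcal E_k$ be the translates by $k\in\mathbb Z^N$, and let $m_k$ be the mean of $v$ on $D_k$. Set $v_k=m_k+\mathcal E_k(v-m_k)$. Then $v_k=v$ in $E\cap Q_k$, and by (2.2),
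$$\|v_k-m_k\|_{H^1(Q_k)}\le C\|\nabla v\|_{D_k}.\tag{2.3}$$
Choose $\zeta\in C_c^\infty(Q)$ whose translates $\zeta_k$ sum to $1$, and put $Rv=\sum_k\zeta_kv_k$. Only the estimate needs checking.

If $Q_k$ meets the cell $l+Y$, then $D_k\cap D_l\supset l+Y^*$. So (2.2) gives $|m_k-m_l|\le C(\|\nabla v\|_{D_k}+\|\nabla v\|_{D_l})$. Writing $Rv-m_l=\sum_k\zeta_k(v_k-m_l)$ and using (2.3), we get
$$\|\nabla Rv\|_{l+Y}^2\le C\sum_{|k-l|_\infty\le1}\|\nabla v\|_{D_k}^2 .$$
Sum over the cells that meet $O$. □

**Lemma 2.3.** *There are linear maps $P_\varepsilon:V_\varepsilon\to H^1_0(\Omega)$ and a constant $C$, depending only on $E$, such that*
$$\|\nabla P_\varepsilon v\|_\Omega+\varepsilon^{-1}\|v-P_\varepsilon v\|_{\Omega_\varepsilon}\le C\|\nabla v\|_{\Omega_\varepsilon},\tag{2.4}$$
*and $P_\varepsilon v=v$ in $\Omega_\varepsilon\setminus\mathcal N_{C\varepsilon}(\Omega^c)$.*

*Proof.* By scaling and density, we may suppose that $\varepsilon=1$ and that $v\in C_c^\infty(\Omega)$ vanishes on $\partial_{\rm ext}\Omega_1$. Call $k$ *exceptional* if $Q_k$ meets a closed hole $j+\overline T$ that is not contained in $\Omega$. Let $P_1v$ be the sum $\sum\zeta_kv_k$ with the exceptional terms omitted.

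If $k$ is not exceptional, each point of $Q_k\setminus\Omega$ lies in $E$, and $v_k=v=0$ near that point. Thus $P_1v$ has compact support in $\Omega$.

If $k$ is exceptional, then $j+Y\subset\overline Q_k$, so $Q_k$ lies within a fixed distance of $\Omega^c$. Moreover $v$ vanishes on $\Gamma=\partial E\cap(j+(0,1)^N)$, which has positive surface measure. The trace theorem and (2.2) give
$$|m_k|\le C\|v-m_k\|_{L^2(\Gamma)}\le C\|\nabla v\|_{D_k}.$$
By (2.3), the omitted terms therefore satisfy $\|Rv-P_1v\|_{H^1(\mathbb R^N)}\le C\|\nabla v\|_{\Omega_1}$. Lemma 2.2 now gives (2.4). □

In particular, for $\varepsilon\le1$,
$$\|v\|_{\Omega_\varepsilon}\le C_\Omega\|\nabla v\|_{\Omega_\varepsilon}\qquad(v\in V_\varepsilon).\tag{2.5}$$

## 3. Convergence of cost functionals

Let $A$ and $B$ be $N\times N$ matrices and let $f_\varepsilon\in L^2(\Omega_\varepsilon)$, $f\in L^2(\Omega)$. A tilde denotes extension by zero. We assume that
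$$a_{ij},b_{ij}\in C(\overline\Omega,L^\infty_\#(Y)),\qquad Ap\cdot p\ge\alpha|p|^2\quad(p\in\mathbb R^N),\tag{3.1}$$
$$\tilde f_\varepsilon\rightharpoonup\lambda f\quad\text{weakly in }L^2(\Omega),\tag{3.2}$$
where $\alpha>0$. Neither matrix need be symmetric. By (2.5), there is a unique $u_\varepsilon\in V_\varepsilon$ such that
$$\int_{\Omega_\varepsilon}[A]_\varepsilon\nabla u_\varepsilon\cdot\nabla v\,dx=\int_{\Omega_\varepsilon}f_\varepsilon v\,dx\qquad(v\in V_\varepsilon).\tag{3.3}$$

Let $H^1_\#(Y^*)$ be the space of periodic elements of $H^1_{\rm loc}(\overline E)$, and put $\mathcal V=H^1_0(\Omega)\times L^2(\Omega,H^1_\#(Y^*)/\mathbb R)$. The limit problem, which is the weak form of [11, (3.8)], is to find $(u,u_1)\in\mathcal V$ such that $\xi=\nabla u+\nabla_yu_1$ satisfies
$$\int_{\Omega\times Y^*}A\xi\cdot(\nabla v+\nabla_yv_1)\,dy\,dx=\lambda\int_\Omega fv\,dx\qquad((v,v_1)\in\mathcal V).\tag{3.4}$$

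This problem has a unique solution by the Lax–Milgram lemma, because
$$|p|+\|z\|_{H^1_\#(Y^*)/\mathbb R}\le C\|p+\nabla z\|_{Y^*}\qquad(p\in\mathbb R^N,\ z\in H^1_\#(Y^*)).\tag{3.5}$$
Indeed, $g=p\cdot y+z$ satisfies $g(y+e^i)-g(y)=p_i$, and $D$ contains both $Y^*$ and $Y^*+e^i$. So (2.2), applied to $g$, bounds $p$. Applied to $z$, it then bounds $z$.

Write $\mathcal D=C_c^\infty(\Omega,C^\infty_\#(Y))$. A *smooth gradient* is a field $G=\nabla\phi+\nabla_y\phi_1$ with $\phi\in C_c^\infty(\Omega)$ and $\phi_1\in\mathcal D$. We need two approximations.

(a) *The field $\xi$ is a limit of smooth gradients in $L^2(\Omega\times Y^*)$.* To see this, extend $u_1$ in $y$ by Lemma 2.2, cut off in $x$ and mollify.

(b) *The flux $\sigma=\chi A\xi$ is a limit in $L^2(\Omega\times Y)$ of fields $S\in\mathcal D^N$ with $\operatorname{div}_yS=0$.* Indeed, (3.4) says that
$$\operatorname{div}_y\sigma=0\ \text{ on the whole torus},\qquad -\operatorname{div}\overline\sigma=\lambda f\ \text{ in }\Omega.\tag{3.6}$$
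The first equation is preserved by cutting off in $x$ and mollifying in $(x,y)$.

**Theorem 3.1.** *Assume (2.1), (3.1) and (3.2). For every smooth gradient $G$,*
$$\limsup_{\varepsilon\to0}\|\nabla u_\varepsilon-[G]_\varepsilon\|_{\Omega_\varepsilon}\le C\|G-\xi\|_{\Omega\times Y^*},\tag{3.7}$$
*where $C$ depends only on $E$, $\alpha$ and $\|A\|_\infty$.*

*Proof.* Put
$$\Phi_\varepsilon=\phi+\varepsilon[\phi_1]_\varepsilon,\qquad w_\varepsilon=u_\varepsilon-\Phi_\varepsilon,\qquad q_\varepsilon=[\chi A]_\varepsilon\nabla\Phi_\varepsilon .$$
Then $\nabla\Phi_\varepsilon-[G]_\varepsilon\to0$ uniformly. The supports of the $\Phi_\varepsilon$ lie in a fixed compact subset of $\Omega$. So, for small $\varepsilon$, we have $w_\varepsilon\in V_\varepsilon$, and $W_\varepsilon=P_\varepsilon w_\varepsilon$ satisfies $\nabla W_\varepsilon=\nabla w_\varepsilon$ wherever $q_\varepsilon\ne0$.

Take $S$ as in (b), so that $\operatorname{div}[S]_\varepsilon=[\operatorname{div}_xS]_\varepsilon$. Coercivity, (3.3) and an integration by parts give
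$$\begin{aligned}
\alpha\|\nabla w_\varepsilon\|_{\Omega_\varepsilon}^2&\le\int_{\Omega_\varepsilon}f_\varepsilon w_\varepsilon-\int_\Omega q_\varepsilon\cdot\nabla W_\varepsilon\\
&=\int_{\Omega_\varepsilon}f_\varepsilon(w_\varepsilon-W_\varepsilon)+\int_\Omega\big(\tilde f_\varepsilon+[\operatorname{div}_xS]_\varepsilon\big)W_\varepsilon+\int_\Omega([S]_\varepsilon-q_\varepsilon)\cdot\nabla W_\varepsilon .
\end{aligned}$$
By (2.4),
$$\|\nabla w_\varepsilon\|_{\Omega_\varepsilon}\le C\Big(\varepsilon\|\tilde f_\varepsilon\|_\Omega+\|\tilde f_\varepsilon+[\operatorname{div}_xS]_\varepsilon\|_{-1}+\|[S]_\varepsilon-q_\varepsilon\|_\Omega\Big).$$

The first term tends to zero. By (3.2), Lemma 2.1 and (3.6), the function in the second term converges to $\lambda f+\operatorname{div}\overline S=\operatorname{div}(\overline S-\overline\sigma)$ weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$. The third term tends to $\|S-\chi AG\|_{\Omega\times Y}$ by Lemma 2.1. Therefore
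$$\limsup_{\varepsilon\to0}\|\nabla w_\varepsilon\|_{\Omega_\varepsilon}\le C\big(\|S-\sigma\|_{\Omega\times Y}+\|S-\chi AG\|_{\Omega\times Y}\big).$$
Letting $S\to\sigma=\chi A\xi$ proves (3.7). □

We now obtain the main theorem of [11].

**Theorem 3.2.** *Let $\Omega$ be any bounded open set, and assume (2.1), (3.1) and (3.2). Then*
$$\lim_{\varepsilon\to0}\int_{\Omega_\varepsilon}[B]_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx=\int_\Omega\int_Y\chi B(\nabla u+\nabla_yu_1)\cdot(\nabla u+\nabla_yu_1)\,dy\,dx .$$

*Proof.* Let $b_\varepsilon(g)=\int_{\Omega_\varepsilon}[B]_\varepsilon g\cdot g$ and $b(g)=\int_{\Omega\times Y^*}Bg\cdot g$. Each of these forms satisfies, in its own $L^2$ norm,
$$|b(g)-b(h)|\le\|B\|_\infty\|g-h\|\,(\|g-h\|+2\|h\|).$$
Given $\delta>0$, use (a) to choose $G$ with $\|G-\xi\|_{\Omega\times Y^*}\le\delta$. By Lemma 2.1, $b_\varepsilon([G]_\varepsilon)\to b(G)$ and $\|[G]_\varepsilon\|_{\Omega_\varepsilon}\to\|G\|_{\Omega\times Y^*}$. With (3.7), this gives
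$$\limsup_{\varepsilon\to0}|b_\varepsilon(\nabla u_\varepsilon)-b(\xi)|\le C\delta\,(\delta+\|\xi\|_{\Omega\times Y^*}).$$
Let $\delta\to0$. □

*Remark 3.1.* (1) The homogenization theorem is a by-product. Letting $G\to\xi$ in (3.7) shows that $\widetilde{\nabla u_\varepsilon}$ two-scale converges to $\chi\xi$. Using also (2.5) and (3.5), we get $\|u_\varepsilon-u\|_{\Omega_\varepsilon}\to0$. Thus $(u,u_1)$ is the pair that appears in [11] as a two-scale limit.

(2) Let $z^i(x,\cdot)\in H^1_\#(Y^*)/\mathbb R$ solve $\int_{Y^*}A(e^i+\nabla_yz^i)\cdot\nabla z\,dy=0$ for all $z\in H^1_\#(Y^*)$. Then $u_1=\sum_iz^i\partial_iu$, and the limit in Theorem 3.2 is $\int_\Omega B_\#\nabla u\cdot\nabla u\,dx$, where
$$(B_\#)_{ij}=\int_{Y^*}B(e^j+\nabla_yz^j)\cdot(e^i+\nabla_yz^i)\,dy .$$
For the passage from this limit to the convergence of optimal controls, see [13]. □

## 4. Reiterated homogenization

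Let $a_j=a_j(\varepsilon)$, $1\le j\le n$, be positive scales with $a_1\to0$ and $a_{j+1}/a_j\to0$. This includes the well-separated scales of [3, 11]. Let $E_1,\dots,E_n$ satisfy (2.1) and have smooth boundaries. We now write
$$y=(y_1,\dots,y_n)\in\mathbf Y=Y^n,\qquad \mathbf Y^*=\prod_j(Y\cap E_j),\qquad\lambda=|\mathbf Y^*|,$$
$$[F]_\varepsilon(x)=F(x,x/a_1,\dots,x/a_n),\qquad E_\varepsilon=\bigcap_ja_jE_j,\qquad\Omega_\varepsilon=\Omega\cap E_\varepsilon .$$
The periodic characteristic function of $\mathbf Y^*$ is $\chi$. The space $V_\varepsilon$ is defined as before, with the holes of all scales. Fix an open ball $\Omega'\supset\overline\Omega$.

For $k=(k_1,\dots,k_n)\in(\mathbb Z^N)^n$, put $e_k(y)=\exp(2\pi i\sum_j k_j\cdot y_j)$. If $k\neq0$, let $\hat k$ be the last non-zero $k_j$. Then $[e_k]_\varepsilon=e^{i\omega_\varepsilon\cdot x}$ with $\omega_\varepsilon=2\pi\sum_j k_j/a_j$, and
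$$|\omega_\varepsilon|\to\infty,\qquad\nu_\varepsilon:=\omega_\varepsilon/|\omega_\varepsilon|\to\hat k/|\hat k|.\tag{4.1}$$

**Lemma 4.1.** *If $F\in L^\infty(\Omega',C_\#(\mathbf Y))$, then $[F]_\varepsilon\rightharpoonup\int_{\mathbf Y}F\,dy$ and $[\chi F]_\varepsilon\rightharpoonup\int_{\mathbf Y}\chi F\,dy$ weakly\* in $L^\infty(\Omega')$.*

*Proof.* For $F=\psi(x)e_k(y)$, the first assertion follows from (4.1) and the Riemann–Lebesgue lemma. The general case follows because the Fejér means of $F$ converge to $F$ in $L^1(\Omega',C_\#(\mathbf Y))$. For the second assertion, enclose $\chi$ between continuous periodic functions whose difference has arbitrarily small integral. □

Fine holes may overlap the boundaries of coarse ones. We therefore allow the extension to alter a function on a small set.

**Lemma 4.2.** *For small $\varepsilon$ there are sets $L_\varepsilon\subset\Omega'$ with $|L_\varepsilon|\to0$, and linear maps $R_\varepsilon:V_\varepsilon\to H^1_0(\Omega')$, such that*
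$$\|\nabla R_\varepsilon v\|_{\Omega'}\le C\|\nabla v\|_{\Omega_\varepsilon},$$
*and $R_\varepsilon v=\tilde v$, $\nabla R_\varepsilon v=\widetilde{\nabla v}$ a.e. in $(\Omega'\cap E_\varepsilon)\setminus L_\varepsilon$.*

*Proof.* Let $E_j^t=\{y:\operatorname{dist}(y,E_j^c)>t\}$. For small $t\ge0$, a shift along the normals, cut off away from $\partial E_j$, gives a diffeomorphism $\Theta$ of $\mathbb R^N$ with
$$\Theta(E_j)=E_j^t,\qquad|\Theta-\mathrm{id}|\le t,\qquad|\nabla\Theta|,\ |\nabla\Theta^{-1}|\le2 .$$
Conjugation by $\Theta$ shows that the extension, support and gradient properties in Lemma 2.2 hold for $E_j^t$, with $C$ and $r$ independent of $t$ and $j$.

Put $\rho_j=r(a_{j+1}+\dots+a_n)$, so that $\rho_j/a_j\to0$ and $\rho_n=0$. Let $M_j=a_jE_j^{\rho_j/a_j}$, and let $R_j$ be the rescaled extension operator from $M_j$. For $v\in C_c^\infty(\Omega)$, set $R_\varepsilon v=R_1\cdots R_nv$. This function has compact support in $\Omega'$ and equals $v$ on the open set $\bigcap_jM_j$. The set $L_\varepsilon=(\Omega'\cap E_\varepsilon)\setminus\bigcap_jM_j$ has measure at most $C\sum_j\rho_j/a_j$.

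Define $O_0=\mathbb R^N$ and $O_j=M_j\cap\mathcal N_{ra_j}(O_{j-1})$. Then $\|\nabla R_jw\|_{O_{j-1}}\le C\|\nabla w\|_{O_j}$ for every $w\in H^1(\mathbb R^N)$, and so
$$\|\nabla R_\varepsilon v\|_{\mathbb R^N}\le C^n\|\nabla v\|_{O_n}.$$
Every point of $O_n$ is within $\rho_j$ of $M_j$, and hence lies in $a_jE_j$, for each $j$. Thus $O_n\subset E_\varepsilon$, which proves the estimate. Extend $R_\varepsilon$ to $V_\varepsilon$ by density. □

## 5. Convergence of quadratic functionals

Keep the setting of §4. Let $A$ and $B$ have entries in $L^\infty(\Omega,C_\#(\mathbf Y))$, with $Ap\cdot p\ge\alpha|p|^2$. Let $u_\varepsilon\in V_\varepsilon$ solve (3.3) with a fixed right-hand side $f\in L^2(\Omega)$. We assume:

(H1) The sequence $\{\tilde u_\varepsilon\}$ is bounded in $L^2(\Omega)$.

(H2) Either $\Omega$ is Lipschitz, or the weak cluster points of $\{\tilde u_\varepsilon\}$ lie in $H^1_0(\Omega)$.

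We do not prove these two properties. Both are part of the setting of [11, Theorem 5.3], where $\tilde u_\varepsilon\rightharpoonup\lambda u$ with $u\in H^1_0(\Omega)$, the latter being quoted from [3]. That theorem also assumes smooth correctors, which we do not need.

Write $Y_j^*=Y\cap E_j$. The limit problem is to find $u\in H^1_0(\Omega)$ and
$$u_j\in L^2(\Omega\times Y_1^*\times\dots\times Y_{j-1}^*,H^1_\#(Y_j^*)/\mathbb R),\qquad1\le j\le n,$$
such that $\xi=\nabla u+\sum_j\nabla_{y_j}u_j$ satisfies
$$\int_{\Omega\times\mathbf Y^*}A\xi\cdot\Big(\nabla v+\sum_j\nabla_{y_j}v_j\Big)\,dy\,dx=\lambda\int_\Omega fv\,dx\tag{5.1}$$
for all $(v,v_1,\dots,v_n)$ in the same space. Applying (3.5) successively in $y_n,\dots,y_1$ gives coercivity, so there is a unique solution.

**Theorem 5.1.** *Under the above assumptions, including (H1) and (H2),*
$$\lim_{\varepsilon\to0}\int_{\Omega_\varepsilon}[B]_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx=\int_\Omega\int_{\mathbf Y}\chi B\xi\cdot\xi\,dy\,dx .$$

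*Proof.* A smooth gradient is now a field $G=\nabla\phi+\sum_j\nabla_{y_j}\phi_j$, where $\phi(x)$ and $\phi_j(x,y_1,\dots,y_j)$ are smooth, periodic in $y$ and compactly supported in $x\in\Omega$. As before, $\xi$ is a limit of such fields. It suffices to prove (3.7) with $\mathbf Y^*$ in place of $Y^*$, since the proof of Theorem 3.2 then applies with Lemma 4.1.

Put $\Phi_\varepsilon=\phi+\sum_ja_j[\phi_j]_\varepsilon$. Separation of the scales gives $\nabla\Phi_\varepsilon-[G]_\varepsilon\to0$ uniformly. Define $w_\varepsilon$ and $q_\varepsilon$ as in §3, and set $W_\varepsilon=R_\varepsilon w_\varepsilon$. By (3.3) and (H1), $\ell=\limsup\|\nabla w_\varepsilon\|_{\Omega_\varepsilon}$ is finite. Pass to a subsequence along which this upper limit is a limit and $W_\varepsilon\to W$ weakly in $H^1_0(\Omega')$ and strongly in $L^2(\Omega')$.

The function $\tilde w_\varepsilon-[\chi]_\varepsilon W_\varepsilon$ is bounded in $L^2(\Omega')$ and vanishes outside $L_\varepsilon$, so it tends weakly to zero. Hence $\tilde w_\varepsilon\rightharpoonup\lambda W$. Thus $W=0$ a.e. outside $\Omega$, and $\tilde u_\varepsilon\rightharpoonup\lambda(W+\phi)$. Either alternative in (H2) gives $W\in H^1_0(\Omega)$.

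Expand $\sigma=\chi A\xi=\sum_k\sigma_k(x)e_k(y)$. Testing (5.1) with $v$ alone gives $-\operatorname{div}\sigma_0=\lambda f$. For $k\ne0$, testing with $v_j=\psi(x)e_{-k}(y)$, where $j$ is the position of $\hat k$, gives $\hat k\cdot\sigma_k=0$. So $\sigma$ is an $L^2$ limit of real finite sums $S=\sum s_ke_k$, with $s_k$ smooth, compactly supported in $\Omega$, and orthogonal to $\hat k$ for $k\neq0$.

Fix such an $S$ and $k\ne0$. By (4.1), the field $s^\varepsilon=s_k-(s_k\cdot\nu_\varepsilon)\nu_\varepsilon$ tends to $s_k$ in $C^1$. It is orthogonal to $\omega_\varepsilon$, so
$$\int_\Omega e^{i\omega_\varepsilon\cdot x}s_k\cdot\nabla W_\varepsilon=-\int_\Omega e^{i\omega_\varepsilon\cdot x}\,W_\varepsilon\operatorname{div}s^\varepsilon+o(1)\to0$$
by the Riemann–Lebesgue lemma. Consequently $\int_\Omega[S]_\varepsilon\cdot\nabla W_\varepsilon\to\int_\Omega s_0\cdot\nabla W$.

Since $q_\varepsilon$ is bounded in $L^\infty$ and $|L_\varepsilon|\to0$, coercivity gives
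$$\alpha\|\nabla w_\varepsilon\|^2_{\Omega_\varepsilon}\le\int_\Omega f\tilde w_\varepsilon-\int_\Omega[S]_\varepsilon\cdot\nabla W_\varepsilon+\int_\Omega([S]_\varepsilon-q_\varepsilon)\cdot\nabla W_\varepsilon+o(1).$$
Passing to the limit with Lemmas 4.1 and 4.2, we obtain
$$\alpha\ell^2\le\int_\Omega(\sigma_0-s_0)\cdot\nabla W+C\ell\,\|S-\chi AG\|_{\Omega\times\mathbf Y}.$$
Letting $S\to\sigma$ gives $\ell\le C\|G-\xi\|_{\Omega\times\mathbf Y^*}$, as required. □

*Remark 5.1.* If $\tilde u_\varepsilon\rightharpoonup\lambda u^*$ along a subsequence, the same argument gives $\|\nabla(u^*-\phi)\|_\Omega\le C\|G-\xi\|_{\Omega\times\mathbf Y^*}$. Letting $G\to\xi$ yields $u^*=u$. So $\tilde u_\varepsilon\rightharpoonup\lambda u$, and the limit in Theorem 5.1 is the one given in [11, (5.7)]. □
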